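\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\DLR}{\ensuremath{\mathcal{DLR}_{\mathit{reg}}}}
\newcommand{\Sch}{\mathcal{S}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\poly}{\mathrm{poly}}

\title{Containment in Conjunctive Regular Path Queries under\\
Description Logic Constraints: A Classification by Bonds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the constraints of an expressive Description Logic, query containment takes double exponential time in general, and single exponential time when the containing query is a tree. We ask which feature of that query causes the second exponential.

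We consider \DLR{} schemas, with numbers in unary and possibly infinite databases, and unions of conjunctive queries that may use path atoms given by finite automata. A \emph{bond} of the graph of a query is a minimal edge cut. Its weight is the product of the numbers of states of the automata on its edges. Let $\beta$ be the total weight of the bonds of the containing query.

We show that, if the contained query has no path atoms, containment is decidable in time $2^{(\beta+1)\poly(n)}$. For every weighted query graph this exponent is optimal up to a polynomial factor, without any complexity-theoretic assumption. Hence, for an arbitrary class of weighted graphs, the problem is in EXPTIME if and only if $\beta$ is polynomially bounded. With automata of unrestricted size, allowed in both queries, a fixed graph whose largest bond has $k$ edges admits time $2^{n^{k+O(1)}}$ but not $2^{O(n^{k-\epsilon})}$. The same two bounds hold for queries without path atoms, provided that the graph may be subdivided. The results carry over to query answering.
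\end{abstract}

\section{Introduction}

A query $q$ is contained in a query $q'$ under a schema $\Sch$ if, in each database satisfying $\Sch$, all answers to $q$ are answers to $q'$. The problem underlies query optimization and information integration, and computing certain answers over an ontology is a special case of it. This paper studies how its complexity depends on the structure of $q'$.

Without constraints, the question is well understood. Containment of conjunctive queries is NP-complete \cite{CM77}, and polynomial if $q'$ has bounded treewidth \cite{CR00}. For bounded arity and under standard complexity assumptions, Grohe \cite{Gro07} showed that treewidth is essentially the only structural source of tractability, and Marx \cite{Mar10} showed that it almost determines the exponent. For conjunctive regular path queries, containment is EXPSPACE-complete \cite{CDLV00}. Figueira \cite{Fig20} obtained a PSPACE/EXPSPACE dichotomy for them in terms of \emph{bridgewidth}, the largest size of a minimal edge cut of the query graph.

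Containment under Description Logic constraints was studied by Calvanese, De Giacomo and Lenzerini \cite{CDL08}, for the logic \DLR{}. They gave a double exponential upper bound, attributed the second exponential to the cycles of $q'$, and obtained a single exponential bound for tree-structured $q'$. They left open whether the second exponential is needed, and what happens when queries contain regular expressions. For the worst case over all queries, both points have since been settled. Lutz \cite{Lut08} proved 2EXPTIME-hardness already for $\mathcal{ALCI}$, and transitive roles with role hierarchies are a second source of such hardness \cite{ELOS09}. Double exponential upper bounds for conjunctive regular path queries appear in \cite{CEO14,COS11}. A related sufficient condition for single exponential time is bounded intersection width in Propositional Dynamic Logic \cite{GLL09}. These results do not determine the complexity for a given query graph, or for an arbitrary class of graphs.

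We address this problem in the following setting.
\begin{itemize}
\item Schemas are written in \DLR{}, which has relations of any arity, number restrictions and regular expressions. As in \cite{CDL08}, numbers are in unary and databases may be infinite.
\item Queries are unions of conjunctions of concept atoms, relation atoms and \emph{path atoms}, the latter given by finite automata. Queries without path atoms, which are those of \cite{CDL08}, are called \emph{plain}.
\item The structure of $q'$ is a graph in which the edge of a path atom is weighted by its number of states. A \emph{bond} is a minimal edge cut, and
\[
  \beta(q')=\sum_{\text{bonds }D}\ \prod_{e\in D}\text{weight}(e).
\]
\end{itemize}

Our results are the following, where $n$ is the size of the input.
\begin{enumerate}
\item For plain $q$, containment is decidable in time $2^{(\beta(q')+1)\poly(n)}$. For arbitrary $q$ the same holds after doubling the weights (Theorem~\ref{thm-upper}).
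\item For each weighted graph, no algorithm improves the exponent $\beta$ by more than a polynomial factor (Theorem~\ref{thm-lower}). This bound is unconditional. It uses a single conjunction with path atoms as $q'$, and schemas with neither number restrictions nor regular expressions.
\item For plain $q$ and \emph{every} class of weighted graphs, containment is therefore in EXPTIME if and only if $\beta$ is polynomially bounded on the class (Theorem~\ref{thm-class}). The class need not be computable or closed under any operation. If path atoms have one state, so that they express just reflexive-transitive closure, the criterion is that the graphs have polynomially many bonds.
\item If automata are unrestricted and the graph is fixed, with bridgewidth $k$, the problem can be solved in time $2^{O(n^{k+c})}$, for an absolute constant $c$, but not in time $2^{O(n^{k-\epsilon})}$. The same holds for plain queries whose graph is a subdivision of the fixed graph (Theorem~\ref{thm-bw}).
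\end{enumerate}

The closest earlier work is that of Figueira, who recognized the relevance of minimal edge cuts to containment. The criterion in (3) is finer than bridgewidth. For instance, ladders have unbounded bridgewidth, yet they are in EXPTIME with one-state automata and 2EXPTIME-complete with two-state automata. Our algorithm uses tree automata, as in \cite{CEO14}. Our lower bound uses the idea of \cite{Lut08} of letting the query compare machine configurations stored in adjacent trees. The new ingredient in both is that the information a query carries across one edge of a tree is measured by its bonds, each labeled with automaton states.

Section~\ref{sec-defs} defines schemas, queries and bonds. Section~\ref{sec-upper} gives the algorithm and Section~\ref{sec-lower} the lower bounds. Section~\ref{sec-class} derives the classification, Section~\ref{sec-answering} treats query answering, and Section~\ref{sec-concl} concludes.

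\section{Schemas and Queries in \DLR{}}
\label{sec-defs}

\subsection{Schemas}

We recall the logic of \cite{CDL08}. Concepts $C$, relations $\R$ of arity $a\ge2$, and regular expressions $E$ are built from atomic concepts $A$ and atomic relations $P$:
\begin{align*}
C&::=\top_1\mid A\mid\neg C\mid C_1\sqcap C_2\mid\exists E.C\mid\exists[\$i]\R\mid(\le k\,[\$i]\R)\\
\R&::=\top_a\mid P\mid(\$i/a:C)\mid\neg\R\mid\R_1\sqcap\R_2\\
E&::=\varepsilon\mid\R|_{\$i,\$j}\mid E_1\circ E_2\mid E_1\sqcup E_2\mid E^*
\end{align*}
An interpretation $\I$ has a set $\top_1^\I$ of \emph{objects} and, for each arity $a$, a set $\top_a^\I$ of $a$-tuples of objects that includes all relations of that arity. We call its members the \emph{tuples} of $\I$. Negation is relative to $\top_1$ or $\top_a$, and $(\$i/a:C)$ selects the tuples whose $i$-th component is in $C$. An object is in $\exists[\$i]\R$ if it is the $i$-th component of some tuple in $\R$, and in $(\le k\,[\$i]\R)$ if it is the $i$-th component of at most $k$ such tuples. The expression $\R|_{\$i,\$j}$, which we call a \emph{step}, is the projection of $\R$ on components $i$ and $j$. The regular operators and $\exists E.C$ have their usual meaning. Distinct constants denote distinct objects.

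A \emph{schema} is a finite set of inclusions $C_1\sqsubseteq C_2$ and $\R_1\sqsubseteq\R_2$, and a \emph{model} is an interpretation satisfying them.

\subsection{Queries}

A \emph{path automaton} $\A$ is a finite automaton without $\varepsilon$-moves, with sets of initial and final states, whose transitions are labeled by steps. A \emph{token} is a pair $(x,s)$ of an object and a state. A \emph{run} is a nonempty sequence of tokens in which $(x,s)$ may be followed by $(y,s')$ if some transition from $s$ to $s'$ is labeled by a step containing $(x,y)$. The \emph{path atom} $\A(x,y)$ holds if a run leads from $x$ in an initial state to $y$ in a final state. Every regular expression has an equivalent path automaton with linearly many states. One state suffices for $(E_1\sqcup\dots\sqcup E_h)^*$ when the $E_i$ are steps.

A \emph{query} $q(\vec x)$ is a disjunction of nonempty conjunctions of atoms $C(t)$, $\R(\vec t\,)$ and $\A(t,t')$. Terms are variables or constants, and variables other than the \emph{answer variables} $\vec x$ are existentially quantified. We write $\Sch\models q\subseteq q'$ if $q^\I\subseteq q'^\I$ in all models $\I$ of $\Sch$. A \emph{counterexample} is a model $\I$ together with some $\vec a\in q^\I\setminus q'^\I$. The size $n$ of an instance is measured with numbers and arities in unary and with all states listed.

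We describe the structure of a query by a weighted variant of the tuple-graph of \cite{CDL08}. The \emph{tuple-graph} of a conjunction has one node for each existential variable, one for each relation atom, and one for each \emph{occurrence} of a constant or answer variable. Its edges are as follows.
\begin{itemize}
\item A path atom gives an edge from its first to its second argument. The weight of the edge is the number of states.
\item A relation atom gives an edge of weight $1$ from its own node to each of its arguments.
\end{itemize}
The tuple-graph of a query is the disjoint union of those of its conjunctions. Graphs may have loops and parallel edges, and directions are ignored when speaking of connectivity.

Let $G$ be a connected graph with node set $V$ and positive integer weights $\omega(e)$. For $K\subseteq V$, let $\delta(K)$ be the set of edges with exactly one end in $K$. We call $K$ a \emph{side} if both $K$ and $V\setminus K$ are nonempty and connected. Then $\delta(K)$ is a \emph{bond}, and its \emph{weight} is the product of the weights of its edges. Each bond has two sides. The \emph{bridgewidth} of $G$ is the largest number of edges in a bond. We put
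\[
  \beta_k(G)=\sum_{\text{bonds }D}\ \prod_{e\in D}\bigl(k\,\omega(e)\bigr),\qquad \beta(G)=\beta_1(G),
\]
and define $\beta_k(q')$ as the sum of $\beta_k$ over the components of the tuple-graph of $q'$. Finally, $\|G\|=|V|+\sum_e\omega(e)$, and $|G|$ is the length of a description of $G$ with weights in binary.

\subsection{Example}
\label{sec-example}

Let $C_i^*$ and $S_i^*$ be the closures of binary relations recording, for a market $i$, control and supply between companies. The query
\[
  q'()\leftarrow\bigwedge_{i=1}^{r}C_i^*(x,y_i)\wedge S_i^*(z,y_i)
\]
asks for companies $x$ and $z$ such that, in every market, $z$ supplies some company controlled by $x$, possibly indirectly. Its tuple-graph is $K_{2,r}$ with unit weights. The node $x$ together with any set of nodes $y_i$ is a side, so $\beta\ge2^r$, although the treewidth is at most two.

In a tree, the bonds are the single edges. An outerplanar graph has at most $|V|^2$ bonds: if its nodes are placed on a circle so that no edges cross, each side is an interval. A ladder with $r$ rungs is outerplanar, and its rungs form a bond. Thus $\beta$ is quadratic for ladders with unit weights, and at least $2^r$ when all weights are $2$.

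\section{Checking Query Containment}
\label{sec-upper}

We first show that counterexamples can be taken to be trees of small pieces. We then characterize the falsity of $q'$ in such a tree by an annotation with $O(\beta_k(q'))+\poly(n)$ bits per tree edge, and search for an annotated tree with an automaton. Throughout this section, $k=1$ if $q$ is plain and $k=2$ otherwise.

\subsection{Decomposition of Counterexamples}

A \emph{$k$-decomposition} of an interpretation is a rooted tree of \emph{bags}, each consisting of finitely many objects and some tuples over them, such that:
\begin{itemize}
\item each tuple lies in exactly one bag;
\item each object lies in exactly one bag, or in exactly two adjacent bags;
\item the two bags of a tree edge $f$ share at most $k$ objects, called the \emph{interface} of $f$.
\end{itemize}

\begin{lemma}\label{lem-decomp}
If $\Sch\not\models q\subseteq q'$, then some counterexample has a $k$-decomposition in which the size and the number of children of each bag are polynomial in $n$. Moreover, $\vec a$, the constants, and the values of the variables in an assignment witnessing $q(\vec a)$ lie in the root bag only.
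\end{lemma}

\begin{proof}
Let $(\I,\vec a)$ be a counterexample. Fix a conjunction of $q$ and an assignment witnessing $q(\vec a)$. Let $O_0$ consist of $\vec a$, the assigned objects, and the constants of both queries. An \emph{incidence} of an object $x$ is a pair $(t,i)$ where $t$ is a tuple with $t_i=x$. The \emph{incidence graph} has objects and tuples as nodes and one edge per incidence. We build a new counterexample, together with a map $\pi$ to $\I$ that respects components of tuples.

\emph{Step 1: a finite part witnessing $q$.} Start with $O_0$ and the tuples required by the relation atoms, with $\pi$ the identity. For each path atom, choose a shortest witnessing run and a tuple for each of its steps. Add a copy of the run between its two ends in $O_0$. The copy has one new tuple per step, attached at the positions named in the step, and all other components are new objects. Until the end of this step, different tuple nodes may have the same components.

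Call an incidence of $\I$ \emph{used} if it belongs to a tuple required by a relation atom, or if a chosen run enters or leaves a tuple through it. A shortest run repeats no token, so each object of $\I$ has $O(n)$ used incidences. The structure built so far has at most $n$ independent cycles and satisfies:
\begin{itemize}
\item[$(*)$] an object with an incidence whose image is not used has no other incidence.
\end{itemize}

We now fold it, as in \cite{Sta83}. While some object has incidences $(t,i)$ and $(t',i)$ with $t\ne t'$ and $\pi(t)=\pi(t')$, merge $t$ with $t'$, and merge their components position by position. For arity $a$, this removes $a$ edges and at most $a$ nodes within one connected component. So the number of independent cycles does not grow. Property $(*)$ is preserved: at a position with unused image, two objects of degree one become one object of degree one, and at the other positions the objects have only incidences with used images. Objects of $O_0$ stay distinct, since merging respects $\pi$.

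At the end, $\pi$ is injective on the incidences of each object. Hence distinct tuple nodes have distinct sequences of components, and by $(*)$ all degrees are $O(n)$.

\emph{Step 2: completion to a model.} Consider the concepts and relations occurring in the input, including subexpressions. For each object $x$ of $\I$ choose a set $W(x)$ of polynomially many incidences of $x$, containing:
\begin{itemize}
\item a witness for each $\exists[\$i]\R$ that holds at $x$;
\item $h+1$ witnesses against each $(\le h\,[\$i]\R)$ that fails at $x$;
\item for each $\exists E.C$ and each state $s$ of a path automaton for $E$, the first incidence of a shortest run from $(x,s)$ to a final state at an object of $C^\I$, if this run exists and makes a step.
\end{itemize}
For each object $u$ of our structure, and each $(t,i)\in W(\pi(u))$ that is not the image of an incidence of $u$, add a copy of $t$ with $u$ at position $i$ and new objects elsewhere. Treat the new objects in the same way, and let $\J$ be the limit. Interpret atomic concepts and relations by their preimages under $\pi$.

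The map $\pi$ is still injective on the incidences of each object $u$, and now their image includes $W(\pi(u))$. By induction, each concept and relation of the input is interpreted in $\J$ by its preimage. Boolean operators and selections are immediate. For $\exists[\$i]\R$ and number restrictions, use injectivity and the choice of $W$. For $\exists E.C$, runs of $\J$ project to $\I$, and a shortest run of $\I$ can be lifted one step at a time by the choice of $W$.

So $\J$ is a model of $\Sch$. It satisfies $q(\vec a)$ by Step~1. It does not satisfy $q'(\vec a)$, since $\pi$ would carry a satisfying assignment to $\I$. Its incidence graph has polynomial degree and at most $n$ independent cycles, and each component meets $O_0$.

\emph{Step 3: the bags.} We choose a polynomial set $O\supseteq O_0$ of objects such that each component of the incidence graph minus $O$ is a single tuple, or a tree joined to $O$ by at most $k$ edges. If $q$ is plain, take $O=O_0$.

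Otherwise, extend $O_0$ by at most $n$ objects to a set $Z$ meeting all cycles. In the forest obtained by deleting $Z$, mark the tuples adjacent to $Z$. Mark also the branching nodes of the subtrees spanned by these tuples. There are polynomially many marked nodes, and the median of any three marked nodes of a tree is marked. Let $O$ consist of $Z$, the marked objects, and the components of the marked tuples. After deleting $O$, a component other than a marked tuple is a tree with no marked node and no edge to $Z$. Three edges from it to $O$ would lead towards three marked nodes whose median lies inside it. So it has at most two such edges.

The root bag consists of $O$, the tuples with a component in $O$, and their components. Deleting $O$ and these tuples leaves trees, each containing between $1$ and $k$ objects of the root bag. For such a tree, let $I$ be the set of those objects. Create a child bag consisting of $I$, the tuples of the tree with a component in $I$, and their components. Deleting $I$ and these tuples leaves smaller trees. Each contains between $1$ and $k$ objects of the new bag, because two of them reached from the same object of $I$ would close a cycle. Repeating this construction gives the decomposition.
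\end{proof}

\subsection{Certificates}

Fix an interpretation $\J$ with a $k$-decomposition, and a tuple $\vec a$. A conjunction of $q'$ holds for $\vec a$ if and only if each component of its tuple-graph can be satisfied. So we fix one component $G$, with node set $V$.

Every edge $e$ of $G$ has an automaton. For an edge that comes from a relation atom, we take one state, initial and final, and no transitions. For tokens $\alpha,\alpha'$ of this automaton, write $\alpha\to_e\alpha'$ if some run in $\J$ leads from $\alpha$ to $\alpha'$.

A \emph{placement} of a node first chooses its image. For a relation atom, this is a tuple in the relation. For any other node, it is an object satisfying the concept atoms on that node; for a constant or answer variable it must be the object denoted. The placement then gives a token to each end of an edge at the node. The object of the token is the image or, for a relation atom, the corresponding component of the image. The state is initial at the source of the edge and final at its target.

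An \emph{item} is a pair $(K,\tau)$, where $K$ is a side or $K=V$, and $\tau$ gives a token to each edge in $\delta(K)$. A \emph{composition} of $(K,\tau)$ is a partition of $K$ into single nodes, each with a placement, and sides $K_i$, each with an item $(K_i,\tau_i)$. An edge $e$ is \emph{exposed} if it has an end in $K$ and does not lie within one $K_i$. Each end of an exposed edge $e$ has a token:
\begin{itemize}
\item the token of the placement, if the end is a placed node;
\item $\tau_i(e)$, if the end is in $K_i$;
\item $\tau(e)$, if the end is outside $K$.
\end{itemize}
The composition is \emph{valid} for relations $\leadsto_e$ on tokens if, for each exposed edge $e$, the token of its source is related by $\leadsto_e$ to that of its target.

An item is \emph{true} if it has a composition, valid for the relations $\to_e$, that consists of placed nodes only. Thus $G$ is satisfied in $\J$ exactly when $(V,\emptyset)$ is true. Since $\to_e$ is transitive, an item is also true if it has a composition that is valid for $\to_e$ and uses only true items.

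A \emph{certificate} gives each bag $B$ reflexive and transitive relations $\leadsto^B_e$ on the tokens over the objects of $B$. It gives each tree edge $f$ a set $\T_f$ of items $(K,\tau)$, with $K$ a side and all tokens over the interface of $f$. A composition is \emph{local to $B$} if it places nodes in $B$, takes its items from the sets $\T_f$ of the tree edges at $B$, and is valid for $\leadsto^B_e$. We require:
\begin{enumerate}
\item[(C1)] $\leadsto^B_e$ contains all single steps through tuples of $B$;
\item[(C2)] the relations of adjacent bags agree on the tokens over their interface;
\item[(C3)] if $f$ is a tree edge at $B$, $K$ is a side, $\tau$ is over the interface of $f$, and $(K,\tau)$ has a composition local to $B$, then $(K,\tau)\in\T_f$;
\item[(C4)] $(V,\emptyset)$ has no composition local to a bag.
\end{enumerate}
At most $2\beta_k(G)$ items can occur in a set $\T_f$.

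\subsection{Correctness of the Certificates}

We say that a bag is \emph{beyond} a tree edge $g$ at $B$ if the path to it from $B$ begins with $g$.

\begin{lemma}\label{lem-runs}
In a certificate, if $\alpha\to_e\alpha'$ and both tokens are over objects of $B$, then $\alpha\leadsto^B_e\alpha'$.
\end{lemma}

\begin{proof}
Choose a tuple for each step of the run. We use induction on the number of steps, and then on the distance from $B$ to the bag of the first tuple. A run without steps is covered by reflexivity. If an inner token is over an object of $B$, split the run there and use transitivity.

Suppose there is no such inner token. If the first tuple is in $B$, the run has one step and (C1) applies. Otherwise the first tuple is beyond some tree edge $g$ from $B$ to $B'$. As the inner objects avoid $B$, all tuples of the run are beyond $g$. So $\alpha$ and $\alpha'$ are over the interface of $g$. The induction hypothesis for $B'$ and (C2) give the claim.
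\end{proof}

\begin{lemma}\label{lem-cert}
$G$ is not satisfied in $\J$ if and only if there is a certificate.
\end{lemma}

\begin{proof}
``$\Rightarrow$'' Take the restrictions of the relations $\to_e$ to the bags, and let $\T_f$ consist of all true items that may occur in it.

``$\Leftarrow$'' Suppose that there is a certificate and that $G$ is satisfied. Fix placements witnessing this, and for each node a bag containing its image, called its \emph{home}.

Consider an edge $e$ and a run between the tokens of its ends. List the home of its source, the bags of the tuples of the run, and the home of its target. Consecutive bags in this list share an object of the run, so they are equal or adjacent. For each tree edge $f$ between the two homes, let $t(e,f)$ be the token with which this walk first crosses $f$. It is over the interface of $f$. If $f_1,\dots,f_h$ is the path between the homes, first crossings occur in this order, so
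\begin{equation}\label{eq-chain}
\text{source token}\to_e t(e,f_1)\to_e\dots\to_e t(e,f_h)\to_e\text{target token}.
\end{equation}

Fix a node $r$. Let $f$ be a tree edge at $B$. Call $(K,f,B)$ \emph{good} if $K$ is a side, $r\notin K$, and for each edge of $\delta(K)$ the home of the end outside $K$ is beyond $f$ and the home of the end in $K$ is not. We claim that then
\[
  (K,\ e\mapsto t(e,f))\in\T_f .
\]
The proof is by induction on $|K|$, and then on the distance from $B$ to the nearest home of a node of $K$ incident to $\delta(K)$. We construct a composition local to $B$. We do so simultaneously for $K=V$, with $B$ the home of $r$, where the composition will contradict (C4).

For each tree edge $g$ at $B$, including $f$, consider the nodes of $K$ with home beyond $g$. Call the connected components of the subgraph they induce the \emph{clusters} of $g$. No cluster contains $r$. If $L$ is a cluster of $g$ and $e\in\delta(L)$, the home of the other end of $e$ is not beyond $g$. When that end is in $K$, this holds because $L$ is a component. When it is outside $K$, its home is beyond $f$, and $g\ne f$ by goodness.

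For a cluster $L$, let $\widehat L$ be the complement of the component of $G-L$ that contains $r$. It consists of $L$ and of components adjacent to $L$, so it is a side. Each edge of $\delta(\widehat L)$ has an end in $L$. Also $\widehat L\subseteq K$, because $V\setminus K$, if nonempty, is connected, contains $r$ and avoids $L$. Thus $(\widehat L,g,B')$ is good, where $B'$ is the other bag of $g$. If $\widehat L=K$, all nodes of $K$ incident to $\delta(K)$ are in $L$, so $B'$ is closer than $B$ to their homes. In every case the induction hypothesis gives $(\widehat L,\ e\mapsto t(e,g))\in\T_g$.

For distinct clusters $L_1,L_2$, the sets $\widehat L_1,\widehat L_2$ are nested or disjoint. Indeed, $L_2$ lies in one component of $G-L_1$, so it is inside $\widehat L_1$ or disjoint from it. If it is inside, then $V\setminus\widehat L_1$ is a connected set containing $r$ and avoiding $L_2$, so $\widehat L_2\subseteq\widehat L_1$. The case $L_1\subseteq\widehat L_2$ is symmetric. In the remaining case, $\widehat L_1$ is connected, avoids $L_2$, and contains $L_1$, which is outside $\widehat L_2$. So it is disjoint from $\widehat L_2$.

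Partition $K$ into the maximal sets $\widehat L$, with the items above, and the remaining nodes, with their placements. The latter have home $B$. Consider an end of an exposed edge $e$. Either it has home $B$ and carries the token of its placement, or it carries $t(e,g)$ for a tree edge $g$ at $B$ such that its home, but not that of the other end, is beyond $g$. So the two tokens of $e$ are consecutive in \eqref{eq-chain}, and both are over objects of $B$. By Lemma~\ref{lem-runs}, the composition is local to $B$. For a side $K$, (C3) proves the claim. For $K=V$, we contradict (C4).
\end{proof}

\subsection{Complexity of Query Containment}

We use two standard facts. A two-way alternating parity automaton with $s$ states on $p$-ary trees can be converted into a nondeterministic parity tree automaton with $2^{\poly(s,p)}$ states and $\poly(s)$ priorities, in time $2^{\poly(s,p)}$ times a polynomial in its size \cite{Var98}. Emptiness of a nondeterministic parity tree automaton of size $z$ with $d$ priorities is decidable in time $z^{O(d)}$ \cite{GTW02}.

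\begin{theorem}\label{thm-upper}
Whether $\Sch\models q\subseteq q'$ can be decided in time $2^{(\beta(q')+1)\poly(n)}$ if $q$ is plain, and in time $2^{(\beta_2(q')+1)\poly(n)}$ in general.
\end{theorem}

\begin{proof}
Encode the decompositions of Lemma~\ref{lem-decomp} as $p$-ary trees, with $p=\poly(n)$, padded with empty bags. The label of a node numbers the objects of its bag and lists its tuples, its atomic facts and its interfaces. It also lists the concepts of the input claimed to hold at each object. The root label identifies $\vec a$, the constants, and an assignment for one conjunction of $q$. Labels have polynomial length.

The following conditions involve only a label and its neighbors:
\begin{itemize}
\item the tree encodes a $k$-decomposition, and adjacent labels agree on shared objects;
\item the claims obey the semantics of all constructors other than $\exists E.C$;
\item the inclusions of $\Sch$ and the concept and relation atoms of the chosen conjunction hold.
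\end{itemize}
For number restrictions, this is because the tuples of an object lie in at most two adjacent bags. An automaton that stores a label in its state checks these conditions.

The remaining claims are checked by a two-way alternating automaton with polynomially many states. A state holds a token, whose object is given by its number in the current bag. The automaton can make a step through a tuple of the bag, or move to the other bag of the object. If $\exists E.C$ is claimed, it guesses a finite run ending in a final state at an object claimed to be in $C$. If $\exists E.C$ is not claimed, it follows all runs and verifies that none ends in this way. For a path atom of $q$, it guesses a finite run between the designated objects of the root. We convert this automaton into a nondeterministic one.

Now choose one component from each conjunction of $q'$, in each of the at most $2^n$ possible ways. A further nondeterministic automaton, with trivial acceptance condition, guesses certificates for the chosen components. Its state on a tree edge $f$ consists of the sets $\T_f$ and the relations on the tokens over the interface. So it has $2^{O(\beta_k(q'))+\poly(n)}$ states. A composition local to a bag has a description of polynomial length, so a transition can be checked by enumerating the relations $\leadsto^B_e$ and all compositions.

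By Lemmas~\ref{lem-decomp} and~\ref{lem-cert}, a counterexample exists if and only if, for some choice, the product of these automata is nonempty. The product has size $2^{(\beta_k(q')+1)\poly(n)}$ and polynomially many priorities, which gives the bound.
\end{proof}

Since $\beta_2(q')\le2^{O(n)}$, the problem is always in 2EXPTIME. For plain queries and tree-structured $q'$ we have $\beta(q')\le n$, which gives the single exponential bound of \cite{CDL08}.

\section{Lower Bounds for Every Query Graph}
\label{sec-lower}

We now show that bonds labeled with states can serve as the addresses of the tape cells of an alternating Turing machine. The left-hand query is always $q_0()\leftarrow\mathit{Root}(x)$.

\subsection{Specifying Trees by Schemas}

A \emph{specification} describes trees whose nodes are labeled by bit strings of a fixed length. It has finitely many \emph{slots}, and Boolean circuits that determine:
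\begin{itemize}
\item the labels allowed at the root;
\item for each slot, whether a node with a given label needs a child in that slot, and which labels the child may have;
\item certain atomic concepts from the label of a node, and certain atomic binary relations from the labels of the components of a tuple.
\end{itemize}
The latter concepts and relations are the \emph{defined symbols}. A tree is \emph{admissible} if it obeys these rules and has only the children that are needed. We read it as an interpretation with one tuple per edge. Each slot says whether this tuple is (parent, child) or (child, parent).

\begin{lemma}\label{lem-spec}
From a specification of size $z$ one can compute in polynomial time a schema $\Sch$ of size $O(z\log z)$, with binary relations only and with neither number restrictions nor regular expressions, that has the following property. For each Boolean query $q'$ without constants whose concepts and relations are defined symbols, $\Sch\not\models q_0\subseteq q'$ if and only if $q'$ is false in some admissible tree.
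\end{lemma}

\begin{proof}
Use one atomic concept per bit of a label. Introduce a concept or a binary relation for each gate, and define it from its inputs by two inclusions. In a circuit on two labels, the input bits are selections $(\$1/2:A)$ and $(\$2/2:A)$. State that $\mathit{Root}$ implies an allowed root label. For each slot, add $\mathit{Need}\sqsubseteq\exists[\$i]\mathit{Allowed}$, where $\mathit{Need}$ and $\mathit{Allowed}$ are the outputs of its circuits and $i$ is the position of the parent.

An admissible tree becomes a model satisfying $q_0$ when the gates are interpreted by their definitions and $\mathit{Root}$ by the root. Conversely, in a model satisfying $q_0$, start at an instance of $\mathit{Root}$ and repeatedly choose witnesses for the needed slots. This gives an admissible tree with a map to the model that preserves labels and tuples, and hence the defined symbols. If $q'$ is false in the model, it is false in the tree.
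\end{proof}

\subsection{Encoding of Computations}

Let $M$ be a one-tape alternating Turing machine in which each nonhalting configuration has a first and a second successor. Let $z$ be an input on which all branches of $M$ halt within $\ell$ cells, where $\ell\ge2$ is a power of two. Configurations are words of length $\ell$ over an alphabet $\Gamma$, with the state written in the scanned cell. A symbol of the $j$-th successor is a function $F_j$ of the three nearest symbols of the configuration, where symbols off the tape are blank. A \emph{triple} is an element of $\mathbb Z_3\times\{1,\dots,\ell\}\times\Gamma$.

A \emph{candidate} is a tree built as follows.
\begin{itemize}
\item The root is a \emph{configuration node}. Each configuration node has a mode, which is existential, universal or accepting. Accordingly it has one, two or no configuration nodes as children, with distinct indices $j\in\{1,2\}$.
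\item Each configuration node is also the root of a complete binary tree whose $\ell$ leaves are its \emph{cells}. Cell $i$ holds a symbol $u_i$. If $u_i$ contains a state, this state must be of the chosen mode. The cells of the root hold the initial configuration.
\item Cell $i$ of a nonroot configuration node with index $j$ also holds guesses $\gamma_{-1},\gamma_0,\gamma_1$ with $u_i=F_j(\gamma_{-1},\gamma_0,\gamma_1)$. Guesses for positions off the tape are blank.
\item Cell $i$ of a configuration node at depth $d$ \emph{emits} the triple $(d,i,u_i)$. If $d>0$, it also emits $(d-1,i+h,\gamma)$ for all $h\in\{-1,0,1\}$ with $1\le i+h\le\ell$ and all $\gamma\ne\gamma_h$. It has one child for each emitted triple.
\end{itemize}
A \emph{conflict} is a triple emitted both by a cell of a configuration node and by a cell of an adjacent configuration node.

\begin{lemma}\label{lem-conflict}
$M$ accepts $z$ if and only if some candidate has no conflict.
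\end{lemma}

\begin{proof}
Consider adjacent configuration nodes at depths $d-1$ and $d$. The first components of their triples lie in $\{d-2,d-1\}$ and $\{d-1,d\}$, so in a common triple it is $d-1$. Hence there is a conflict between them exactly when some guess of the child differs from the corresponding symbol of the parent. By induction on depth, a candidate without conflicts carries the true configurations and modes. As all branches halt, it is a finite accepting computation tree. Conversely, an accepting computation tree with correct guesses has no conflict.
\end{proof}

Candidates are described by a specification of size polynomial in $|M|+|z|+\log\ell$. A configuration node stores its depth modulo $6$, its index, its mode, and whether it is the root. Its binary tree passes these data down and generates the cell numbers bit by bit.

Call a node \emph{even} or \emph{odd} according to the depth of the nearest configuration node at or above it. Direct each tree edge downwards if its lower end is odd, and upwards if its lower end is even. Below an even configuration node, the edges of its binary tree and of anything attached to its cells point towards it. Below an odd one, they point away from it. Between configuration nodes, edges point from even to odd. Therefore:
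\begin{itemize}
\item[(D)] there is a directed path from an even leaf to an odd leaf if and only if their configuration nodes are adjacent.
\end{itemize}

\subsection{Detecting Conflicts with a Query}

Let $G$ be a connected weighted graph, with its edges directed arbitrarily. Define
\[
  q_G()\leftarrow\bigwedge_{v\in V}X_v(v)\ \wedge\bigwedge_{e=(u,v)}\A_e(u,v),
  \qquad
  \A_e=\bigsqcup_{s=1}^{\omega(e)}\bigl(P_{e,s}|_{\$1,\$2}\sqcup Q_{e,s}|_{\$2,\$1}\bigr)^*.
\]
Here $\A_e$ has $\omega(e)$ states, each initial and final, and no transitions between different states. The tuple-graph of $q_G$ is $G$.

We give two reductions. Each starts from a choice in $G$ and has a \emph{capacity} $N$.
\begin{enumerate}
\item[(i)] An edge $e_0$ is chosen, and $N$ is the total weight of the bonds containing it. The query $q'$ will be $q_G$.
\item[(ii)] A bond is chosen, and $N$ is its weight. The query $q'$ will be a single plain conjunction whose tuple-graph is a subdivision of the graph underlying $G$.
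\end{enumerate}
In both cases $N\le2^{O(|G|)}$.

\begin{lemma}\label{lem-reduction}
There is an absolute constant $c$ such that, in both cases, from $M,z,\ell,G$ and the choice, with $3|\Gamma|\ell\le N$, one can compute an instance $(\Sch,q_0,q')$ for which $\Sch\not\models q_0\subseteq q'$ if and only if $M$ accepts $z$. Its size is at most $\|G\|\cdot(|M|+|z|+|G|)^c$, and it is computed in time polynomial in this bound.
\end{lemma}

\begin{proof}
We extend the candidates so that $q'$ holds exactly when there is a conflict. Lemmas~\ref{lem-spec} and~\ref{lem-conflict} then give the equivalence.

\emph{Case (i).} Let $e_0=(v_0,v_1)$. A \emph{message} is a pair $(K,\sigma)$, where $K$ is a side containing $v_0$ but not $v_1$, and $\sigma(e)\in\{1,\dots,\omega(e)\}$ for each $e\in\delta(K)$. There are $N$ messages. Encode each by one string of length $O(|G|)$. Whether a string encodes a message can be tested in polynomial time. Represent the $r$-th triple by the $r$-th message in lexicographic order.

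Below the node of each emitted triple, attach a chain that finds its message. The chain runs through all strings in order and counts those that encode messages. It ends when the count reaches $r$. Its last node, a \emph{terminal}, has the message in its label. All tuples have the form (parent, child), and the edges of the chain are directed by the rule above.

The concept $X_v$ holds only at terminals. At a terminal with message $(K,\sigma)$, it holds if the terminal is even and $v\in K$, or if it is odd and $v\notin K$. The tree edge at this terminal is \emph{open for $(e,s)$} if $e\in\delta(K)$ and $\sigma(e)=s$. Tree edges not at a terminal are open for all pairs. For $e\ne e_0$, both $P_{e,s}$ and $Q_{e,s}$ consist of the tree edges open for $(e,s)$. For $e_0$, we put the open edges directed downwards in $P_{e_0,s}$, and those directed upwards in $Q_{e_0,s}$. Thus a run of $\A_e$ in state $s$ moves along the edges open for $(e,s)$, and must respect their direction if $e=e_0$.

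Suppose there is a conflict, with message $(K,\sigma)$. Map $K$ to its even terminal and $V\setminus K$ to its odd terminal. Atoms within a side hold by runs without steps. For $e\in\delta(K)$, follow the tree path between the terminals in state $\sigma(e)$. For $e_0$ this is possible by (D). So $q_G$ holds.

Conversely, suppose $q_G$ holds. All variables are mapped to terminals. For a terminal $x$, let $V_x$ be the set of $v$ such that $X_v$ holds at $x$. This set is connected. For an edge $e$ within $V_x$, the tree edge at $x$ is open for no pair $(e,s)$. So if one end of $e$ is mapped to $x$, the other is as well. Hence the set of variables mapped to $x$ is empty or equal to $V_x$.

Each $V_x$ contains exactly one of $v_0$ and $v_1$. So exactly two terminals are used, an even one and an odd one, and their sets partition $V$. Their messages therefore have the same side $K$. For $e\in\delta(K)$, the run of $\A_e$ passes the tree edges at both terminals without changing state, so the messages agree on $e$. The run for $e_0$ and (D) show that the configuration nodes are adjacent. Hence there is a conflict.

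\emph{Case (ii).} Let $K$ be a side of the chosen bond. A message is now just a map $\sigma$ on $\delta(K)$. We obtain it by writing the number of a triple in mixed radix, so the node of an emitted triple can itself be the terminal. All terminals are then at distance $h=\log_2\ell+1$ from their configuration node. Define $X_v$ as before.

The query consists of the atoms $X_v(v)$ and of a chain of \emph{hops} for each edge $e$ of $G$. The $j$-th hop, from a variable $y$ to a variable $y'$, is $P_{e,j}(y,y'')\wedge Q_{e,j}(y',y'')$, with $y''$ new. An edge outside the bond gets one hop. An edge $e$ of the bond gets $\omega(e)+2h$ hops, starting from its end in $K$. The tuple-graph is a subdivision of $G$.

For $e$ outside the bond, no tree edge is open for $(e,j)$. For $e$ in the bond, the edge at an even terminal with message $\sigma$ is open for $(e,j)$ if $j=\sigma(e)$, and the edge at an odd terminal if $j=\sigma(e)+2h$. The other tree edges are open for all $j$. Replace each directed tree edge from $x$ to $y$ by a new node $m$ and tuples $(x,m)$ and $(y,m)$. If the edge is open for $(e,j)$, put the first tuple in $P_{e,j}$ and the second in $Q_{e,j}$. Finally, give each terminal $x$ a new child $m$, with $(x,m)$ in all relations $P_{e,j}$ and $Q_{e,j}$.

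A hop now either follows an open directed edge or stays at a terminal. Consequently, a satisfying assignment maps $K$ to one even terminal and $V\setminus K$ to one odd terminal. Let their messages be $\sigma$ and $\sigma'$. The chain of $e\in\delta(K)$ must stay at the first, traverse a directed path without stopping, and then stay at the second. By (D), such a path exists exactly when the configuration nodes are adjacent, and then it has $2h+1$ edges. Its first edge must be hop $\sigma(e)$ and its last edge hop $\sigma'(e)+2h$. This is possible exactly when $\sigma(e)=\sigma'(e)$. So the query holds if and only if there is a conflict.

In both cases, labels and circuits have size polynomial in $|M|+|z|+|G|$. The number of defined symbols and the size of the query are at most $\|G\|$ times such a polynomial. This gives the bounds.
\end{proof}

\subsection{An Unconditional Bound}

Applying the reduction to a machine that simulates a given algorithm yields a lower bound for each single graph. By an algorithm we mean a deterministic Turing machine.

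\begin{theorem}\label{thm-lower}
There is an absolute constant $c$ such that every algorithm has a constant $\kappa$ with the following property. Let $G$ be a connected weighted graph, with a choice as in (i) or (ii) of capacity $N\ge\kappa|G|$. Then there is an instance $(\Sch,q_0,q')$ of size at most $\kappa\|G\|\,|G|^c$, with $q'$ as described in that case, on which the algorithm does not give the correct answer within $2^{N/\kappa}$ steps.
\end{theorem}

\begin{proof}
Consider the following procedure. Its input $z$ lists a machine $M$, a graph $G$, a choice, and numbers $\ell$ and $t$ in binary. It carries out the construction of Lemma~\ref{lem-reduction} for $M$, $\ell$, $G$, the choice, and the input $z$ itself. It runs the algorithm on the resulting instance for $2^t$ steps, and accepts if and only if the algorithm has answered ``contained''.

The procedure takes time $2^{O(t+|z|)}$. By the simulation of deterministic time $T$ in alternating space $O(\log T)$ \cite{CKS81}, it is implemented by an alternating machine $M_0$ that halts on all branches within $c_1(t+|z|)$ cells. The constant $c_1$ and the alphabet $\Gamma$ of $M_0$ depend only on the algorithm.

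Given $G$ and the choice, take $M=M_0$. Let $\ell$ be the largest power of two with $3|\Gamma|\ell\le N$, and let $t=\lfloor\ell/(2c_1)\rfloor$. Then $|z|\le c_2|G|$, where $c_2$ again depends only on the algorithm. For sufficiently large $\kappa$, the assumption $N\ge\kappa|G|$ gives $c_1|z|\le\ell/2$ and $t\ge N/\kappa$. So $M_0$ stays within $\ell$ cells on $z$, and Lemma~\ref{lem-reduction} applies and bounds the size of the instance.

For this instance, containment fails if and only if $M_0$ accepts $z$, that is, if and only if the algorithm answers ``contained'' within $2^t$ steps. Any answer given within $2^t$ steps is therefore wrong.
\end{proof}

If $G$ has $m\ge1$ edges, some edge has capacity at least $\beta(G)/m$. So Theorem~\ref{thm-lower} matches the exponent of Theorem~\ref{thm-upper} for plain $q$ up to a polynomial factor. The counterexamples arising from accepting computations are finite. Hence the lower bounds of this section also hold for containment over finite databases.

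\section{Classification of Query Graphs}
\label{sec-class}

We say that $q'$ is \emph{over} a class of connected graphs if every component of its tuple-graph belongs to the class. Since the class is arbitrary, we treat this as a promise: an algorithm has to be correct, and to respect its time bound, only on such instances.

\begin{theorem}\label{thm-class}
Let $\mathcal C$ be any class of connected weighted graphs. Containment of plain queries in queries over $\mathcal C$, under \DLR{} schemas, is in EXPTIME if and only if $\beta(G)$ is bounded on $\mathcal C$ by a polynomial in $\|G\|$. If all weights in $\mathcal C$ are at least $2$, the same holds for arbitrary left-hand queries.
\end{theorem}

\begin{proof}
``$\Leftarrow$'' Apply Theorem~\ref{thm-upper}. If all weights are at least $2$, then $2\omega(e)\le\omega(e)^2$, so $\beta_2(G)\le\beta(G)^2$.

``$\Rightarrow$'' Suppose an algorithm takes time $2^{n^d}$, and let $\kappa$ be given by Theorem~\ref{thm-lower}. Let $G\in\mathcal C$ have $m\ge1$ edges, and choose an edge of capacity $N\ge\beta(G)/m$. Either $N<\kappa|G|$, or $N/\kappa<(\kappa\|G\|\,|G|^c)^d$. Both $m$ and $|G|$ are polynomial in $\|G\|$, and hence so is $\beta(G)$.
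\end{proof}

Taking unit weights gives the classification for queries whose only recursion is the reflexive-transitive closure of a union of steps.

\begin{corollary}\label{cor-closure}
Let $\mathcal H$ be any class of connected graphs. Containment of plain queries in queries over $\mathcal H$ whose path automata have one state is in EXPTIME if and only if the graphs in $\mathcal H$ have polynomially many bonds.
\end{corollary}

If instead the weights may grow, or edges may be subdivided, the largest bond determines the complexity.

\begin{theorem}\label{thm-bw}
Let $H$ be a connected graph of bridgewidth $k\ge1$. Consider containment
\begin{enumerate}
\item[(a)] of arbitrary queries in queries over $H$ with arbitrary weights;
\item[(b)] of plain queries in plain queries over the subdivisions of $H$.
\end{enumerate}
Both problems can be solved in time $2^{O(n^{k+c})}$, for an absolute constant $c$. Neither can be solved in time $2^{O(n^{k-\epsilon})}$, for any $0<\epsilon<1$. For a class of connected graphs in place of $H$, each problem is in EXPTIME if and only if the class has bounded bridgewidth.
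\end{theorem}

\begin{proof}
A connected graph of total weight $W$ and bridgewidth at most $k$ has $\beta_2\le(2W+1)^k$. A bond of a subdivision of $H$ either consists of two edges on one subdivided edge, or corresponds to a bond of $H$. So it has at most $\max(k,2)$ edges. The upper bounds follow from Theorem~\ref{thm-upper}, uniformly for all graphs of bridgewidth at most $k$.

For the lower bounds, let $G$ be $H$ with all weights equal to $w$. Then $\|G\|=O(w)$ and $|G|=O(\log w)$. Choose an edge of a largest bond for (a), and that bond for (b). The capacity is at least $w^k$. For every algorithm and all large $w$, Theorem~\ref{thm-lower} gives an instance of size $w(\log w)^{O(1)}$ that needs $2^{\Omega(w^k)}$ steps. This excludes time $2^{O(n^{k-\epsilon})}$. In a class of unbounded bridgewidth, it excludes time $2^{n^d}$ for every $d$.
\end{proof}

We return to the graphs of Section~\ref{sec-example}.

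\begin{corollary}
For plain left-hand queries, containment is in EXPTIME over outerplanar graphs with unit weights. It is 2EXPTIME-complete over the graphs $K_{2,r}$ with unit weights, and over ladders with all weights $2$.
\end{corollary}

\begin{proof}
The first claim follows from Corollary~\ref{cor-closure}. An edge of $K_{2,r}$, and a rung of a ladder with $r$ rungs and weights $2$, have capacity at least $2^{r-1}$. So Lemma~\ref{lem-reduction} reduces acceptance in alternating exponential space to containment in polynomial time. This gives 2EXPTIME-hardness \cite{CKS81}, and Theorem~\ref{thm-upper} gives membership.
\end{proof}

Intermediate complexities occur as well. Take the graphs $K_{2,r^2}$ with a pendant path of length $2^r$ and unit weights. By Theorem~\ref{thm-class}, the problem is not in EXPTIME. By Theorem~\ref{thm-upper}, it can be solved in time $2^{n^{O(\log n)}}$. By the time hierarchy theorem, it is therefore not 2EXPTIME-hard under polynomial-time reductions.

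\section{Query Answering}
\label{sec-answering}

An \emph{incomplete database} $\mathcal D$ is a finite nonempty set of facts $C(a)$ and $\R(\vec a)$ over constants. A tuple $\vec c$ of constants is a \emph{certain answer} to $q'$ if $q'(\vec c\,)$ holds in all models of $\Sch$ that satisfy $\mathcal D$. We count $\Sch$, $\mathcal D$ and $q'$ as input.

\begin{theorem}
Whether $\vec c$ is a certain answer to $q'$ can be decided in time $2^{(\beta(q')+1)\poly(n)}$. For queries over any class of connected weighted graphs, the problem is in EXPTIME if and only if $\beta(G)$ is bounded on the class by a polynomial in $\|G\|$. The bounds of Theorem~\ref{thm-bw} also hold for this problem. All lower bounds hold for a database with a single fact.
\end{theorem}

\begin{proof}
As observed in \cite{CDL08}, $\vec c$ is a certain answer exactly when the conjunction of the facts of $\mathcal D$ is contained in the Boolean query $q'(\vec c\,)$. The former query is plain, and the latter has the same tuple-graph as $q'$. So Theorem~\ref{thm-upper} applies. Conversely, the queries of Section~\ref{sec-lower} have no constants. Hence $\Sch\models q_0\subseteq q'$ if and only if $q'$ is certain over $\{\mathit{Root}(a)\}$.
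\end{proof}

\section{Conclusions}
\label{sec-concl}

We have shown that the time needed to decide containment of a plain query in a query with path atoms, under \DLR{} constraints, is exponential in the total weight of the bonds of the latter, up to a polynomial factor in the exponent. This identifies the classes of weighted query graphs for which containment and query answering are in EXPTIME, without any complexity-theoretic assumption.

Three cases are not settled here. For plain right-hand queries our lower bound needs subdivision, so other classes of plain queries may be easier than $\beta$ suggests. When the left-hand query has path atoms and some weights are $1$, there may be a superpolynomial gap between $\beta$ and $\beta_2$. Finally, our upper bound relies on infinite counterexamples, and we have not shown that it holds over finite databases.

\end{document}
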